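# The price of equality constraints in stochastic second-order optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Do deterministic equality constraints increase the number of stochastic gradients and Hessians needed to find an $(\epsilon,\gamma)$-second-order stationary point? We study the regime $\gamma\le\epsilon$, which Shi, Zuo, Liu and Wang left open. We assume smooth reusable samples with bounded noise, known regular constraints, and a feasible starting point. Let $\kappa\in[0,1]$ measure the curvature of the constraints, and let $\mu\in[0,\epsilon]$ be the permitted deviation from the least-squares multiplier. We show that the complexity is governed by
$$\eta=\min\{\epsilon,\max\{\mu,\gamma/\kappa\}\}.$$
The least possible number of gradients is $\tilde\Theta(\eta^{-2})$. For a gradient budget $N_g$ between this value and a small multiple of $\gamma^{-3}$, the optimal number of Hessians is $\tilde\Theta(\gamma^{-3}+\eta^{-4}N_g^{-1/3})$. The lower bounds hold for all randomized algorithms, in polynomial dimension and with logarithmically many constraints. Thus, if any multiplier may certify stationarity, constraints cost only logarithmic factors in either budget. If the least-squares multiplier is required, as in Riemannian optimization and Fletcher's augmented Lagrangian, they cost a polynomial factor: for fixed $\epsilon$ and $\tilde O(\gamma^{-3})$ Hessians, the optimal gradient count rises from polylogarithmic to $\tilde\Theta(\gamma^{-3})$.

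**Keywords:** Nonconvex constrained optimization, second-order stationarity, Lagrange multipliers, sample complexity, lower bounds

**MSC Classification:** 90C30, 90C26, 90C15, 90C60

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\ f(x):=\mathbb E_\xi[F(x,\xi)]\quad\text{s.t.}\quad x\in X:=\{x:c(x)=0\},\tag{1}$$
where $c:\mathbb R^n\to\mathbb R^m$ is known and $0\le m<n$. The objective is accessible only through gradients and Hessians of sampled functions. The goal is a point at which the gradient of the Lagrangian has norm at most $\epsilon$ and its Hessian is at least $-\gamma$ on the tangent space.

Shi, Zuo, Liu and Wang [11] asked whether this task has the same sample complexity as its unconstrained version, with gradients and Hessians counted separately. Their methods Carme and Carme-ALM have matching bounds when $\gamma=\Omega(\epsilon)$. For smaller $\gamma$, the constrained method uses more gradients. They attribute the difference to the multiplier, which passes gradient noise into the Hessian of the Lagrangian. A comparison of two upper bounds cannot show whether this effect is unavoidable. This leaves the following question.

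> *When $\gamma\le\epsilon$, do equality constraints force every algorithm to use more samples, and if so, how many more?*

The answer depends on a choice that is usually treated as a convention. Some works accept any multiplier with a small residual [8, 11, 15]. Others use the least-squares multiplier, for which the Hessian of the Lagrangian is the Riemannian Hessian [3, 6]. We prove that the answer is no under the first convention and yes under the second, and we determine the cost at all intermediate multiplier accuracies.

### 1.1 Related work

**Second-order optimization.** Arjevani et al. [1] estimate gradient differences by integrating stochastic Hessians, and escape saddle points by randomly signed steps. Under sample-wise smoothness, Carme [11] uses $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-3})$ gradients and $\tilde O(\epsilon^{-2}+\gamma^{-4})$ Hessians. Chen et al. [5] show that the optimal total count without constraints is $\tilde\Theta(\epsilon^{-3}+\gamma^{-3})$, and that $\Omega(\epsilon^{-2})$ gradients are always needed. They leave the tradeoff between the two budgets open. For exact oracles, such tradeoffs are studied in [14].

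We use several ideas from this literature. The binary-tree estimator and its separate charging of drift and martingale motion are from [5], which credits them in part to earlier work of Wu et al. Stratified quadrature is classical [7]. Our hard instance uses hidden random directions [4], negative-curvature chains [1], and hidden sign vectors with information charged per revealed sample coefficient [5].

**Constrained stochastic optimization.** Deterministic second-order guarantees for augmented Lagrangian methods appear in [6, 8, 15]. Stochastic guarantees are given by Wang [13] and, for expectation constraints, by Bollapragada and Kumar [2]. Carme-ALM [11] uses $\tilde O(\gamma^{-4})$ samples of each kind when $\gamma\le\epsilon$. The definition in [11] allows any multiplier, while its analysis uses the least-squares one.

### 1.2 Contributions

Under Assumptions 1–3 below and for $\gamma\le\epsilon$, we prove the following.

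1. **An algorithm that exploits the freedom in the multiplier (Theorem 1).** It searches for a certifying multiplier by semidefinite programming. If the search fails, the dual solution gives a random step that decreases $f$ in expectation, even when the gradient error is much larger than $\gamma$.
2. **A reduction from gradients to curvature (Theorem 2).** Three explicit constraints attached to a variable make the curvature condition bound the corresponding partial derivative by $O(\mu+\gamma/\kappa)$, even for constant $\epsilon$.
3. **Matching lower bounds (Theorem 3).** They determine both budgets up to logarithms for $N_g\le c_0\gamma^{-3}$, using $O(\log(1/\eta))$ constraints and polynomial dimension. A separation already occurs on the unit circle (Proposition 1). It extends to the total count when gradient noise is large (Corollary 2).

| Method | Constraints | Multiplier | Gradients | Hessians |
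|---|---|---|---|---|
| Carme [11] | no | – | $\tilde O(\epsilon^{-2}\gamma^{-2}+\gamma^{-3})$ | $\tilde O(\gamma^{-4})$ |
| Chen et al. [5] | no | – | $\tilde O(\epsilon^{-2}\gamma^{-1})$ | $\tilde O(\gamma^{-3})$ |
| Carme-ALM [11] | yes | least-squares | $\tilde O(\gamma^{-4})$ | $\tilde O(\gamma^{-4})$ |
| This paper | yes or no | any | $\tilde\Theta(\epsilon^{-2}+\epsilon^{-12}\gamma^{9})$ | $\tilde O(\gamma^{-3})$ |
| This paper | yes | least-squares | $\tilde\Theta(\gamma^{-3})$ | $\tilde O(\gamma^{-3})$ |

Table 1: Sample complexity for $\gamma\le\epsilon$ and $\kappa=1$. The entries $\tilde\Theta$ are optimal for the stated Hessian budget.

### 1.3 Notation and preliminaries

Norms are Euclidean norms or the induced operator norms, and $\nabla c(x)\in\mathbb R^{n\times m}$. Fix $L\ge1$ and $\kappa\in[0,1]$. The letter $C$ denotes a constant that may change between occurrences. It depends only on $L$ in Sections 2–3 and is absolute in Section 4. Tildes hide powers of $\log(n/\gamma)$.

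**Assumption 1** *A point $x_0\in X$ is given, $f(x_0)-\inf f\le L$, and $\|\nabla f\|\le L$ everywhere.*

**Assumption 2** *Almost surely, $F(\cdot,\xi)$ has an $L$-Lipschitz gradient and an $L$-Lipschitz Hessian, and $\|\nabla F(\cdot,\xi)-\nabla f\|\le L$ everywhere. Both sample derivatives are unbiased.*

**Assumption 3** *We have $\|\nabla c\|\le L$ and $\|D^2c\|\le L\kappa$ everywhere, $D^2c$ is $L$-Lipschitz, and $\sigma_{\min}(\nabla c)\ge1/L$ on $X$.*

**Remark 1** These assumptions parallel Assumptions 1–5 of [11]. We start from a feasible point and impose the constraint qualification on $X$ rather than along the iterates. We use operator norms so that constants do not depend on $m$. The additional multiplier regularity of [11, Assumption 6] is not needed.

A query chooses any point $x\in\mathbb R^n$ and a new or previously used sample $\xi$. It returns either $\nabla F(x,\xi)$ or $\nabla^2F(x,\xi)$. Samples are otherwise unobserved, as in [5]. An algorithm has *budgets* $(N_g,N_h)$ if it always makes at most $N_g$ queries of the first kind and $N_h$ of the second. Evaluations of $c$ and all other computations are free.

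Let $\Pi_x$ be the orthogonal projector onto $\mathcal T_x:=\mathrm{Null}(\nabla c(x)^\top)$. The least-squares multiplier is $\lambda(x)=-\nabla c(x)^\dagger\nabla f(x)$.

**Definition 1** *Let $0\le\mu\le\epsilon$. A point $x$ is an $(\epsilon,\gamma,\mu)$-SSP if $\|c(x)\|\le\epsilon$ and some $\lambda\in\mathbb R^m$ satisfies*
$$\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon,\qquad\|\nabla c(x)(\lambda-\lambda(x))\|\le\mu,$$
$$v^\top\Big(\nabla^2f(x)+\sum_i\lambda_i\nabla^2c_i(x)\Big)v\ge-\gamma\|v\|^2\quad\text{for all }v\in\mathcal T_x.$$

The vector $\nabla c(x)(\lambda-\lambda(x))$ is the normal component of the residual. Hence $\mu=\epsilon$ gives exactly Definition 1 of [11], and $\mu=0$ gives the Riemannian notion. Throughout,
$$0<\gamma\le\epsilon\le1,\qquad\eta:=\min\{\epsilon,\max\{\mu,\gamma/\kappa\}\}\in[\gamma,\epsilon],\tag{2}$$
with $\gamma/0=\infty$. Unconstrained problems satisfy Assumption 3 with $\kappa=0$, and then $\eta=\epsilon$.

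## 2 Stochastic estimator

### 2.1 Motivations

A gradient estimate can be carried from one point to another by integrating sampled Hessians. We integrate the same sample along the whole segment. The exact integral is then a difference of two sample gradients, so its noise is bounded however long the segment is. Only the quadrature error grows with the length. We draw new gradients only when the segment is longer than a threshold $\ell\ge1$.

### 2.2 The estimator

Let $x_0,\dots,x_N$, with $N\ge2$, be chosen adaptively. For $k\ge1$, let $p(k)$ be $k$ with its lowest nonzero binary digit set to zero. Put $d_k=\|x_k-x_{p(k)}\|$ and, for a sufficiently large $C$,
$$r=2+\lfloor\log_2N\rfloor,\quad\vartheta=\frac{\eta}{8L^2},\quad\beta_g=\Big\lceil\frac{Cr^2\log(nN)}{\vartheta^2}\Big\rceil,\quad\beta_h=\Big\lceil\frac{Cr^2\log(nN)}{\gamma^2}\Big\rceil.$$
Every batch below uses new samples. If $d_k=0$, we copy the estimates at $p(k)$.

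* $H_0$ is the average of $\beta_h$ sample Hessians at $x_0$. For $k\ge1$, $H_k-H_{p(k)}$ is the average of $\lceil\beta_h\min\{1,d_k^2\}\rceil$ differences $\nabla^2F(x_k,\xi)-\nabla^2F(x_{p(k)},\xi)$.
* If $k=0$ or $d_k>\ell$, then $g_k$ is the average of $\beta_g$ sample gradients at $x_k$.
* Otherwise, let $q=\lceil d_k^{4/3}\rceil$ and $s=x_k-x_{p(k)}$. Then $g_k-g_{p(k)}$ is the average of $\lceil\beta_g\min\{1,d_k^2\}\rceil$ independent copies of
$$\frac1q\sum_{i=1}^q\nabla^2F(x_{p(k)}+t_is,\xi)\,s,\tag{3}$$
where the $t_i$ are independent and uniform on $[(i-1)/q,i/q]$.

**Lemma 1** *With probability at least $0.98$, all estimates satisfy*
$$\|g_k-\nabla f(x_k)\|\le\vartheta/2,\qquad\|H_k-\nabla^2f(x_k)\|\le\gamma/4.\tag{4}$$
*Index $k\ge1$ uses $\beta_g\mathbf 1\{d_k>\ell\}$ gradients. The number of Hessians it uses is at most*
$$3+2\beta_h\min\{1,d_k^2\}+4\beta_g\min\{d_k^2,d_k^{4/3}\}\mathbf 1\{d_k\le\ell\}.$$

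*Proof.* Consider a martingale that starts at zero and has increments of norm at most $a_i$. Its final norm exceeds $t$ with probability at most $2\exp(-t^2/(2\sum a_i^2))$ for vectors [10], and at most $2n\exp(-t^2/(8\sum a_i^2))$ for symmetric $n\times n$ matrices [12]. We apply these bounds to each batch, conditionally on the past.

Given $\xi$, the mean of (3) is $\nabla F(x_k,\xi)-\nabla F(x_{p(k)},\xi)$. This is unbiased for the true gradient difference and lies within $2L\min\{1,d_k\}$ of it. Each of the $q$ terms of (3) lies within $Ld_k^2/q^2$ of its conditional mean. Reveal $\xi$ and then $t_1,\dots,t_q$, for each of the $B$ copies in turn. The error of the average is a martingale with
$$\sum a_i^2\le\frac{4L^2\min\{1,d_k^2\}+L^2d_k^4/q^3}{B}\le\frac{5L^2}{\beta_g}.$$
The same bound holds for a batch of gradients. A centered Hessian difference has norm at most $4L\min\{1,d_k\}$, so every Hessian batch has $\sum a_i^2\le16L^2/\beta_h$.

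By a union bound, with probability at least $0.98$ all batches for $g$ have error at most $\vartheta/(2r)$ and all batches for $H$ have error at most $\gamma/(4r)$. Each estimate is a sum of at most $r$ batches, which proves (4). The query counts follow by considering $d_k\le1$ and $d_k>1$ separately. □

The next lemma adapts the charging argument of [5, Lemma 2].

**Lemma 2** *Let $(x_k)$ be adapted to $(\mathcal F_k)$ and set $\Delta_k=x_{k+1}-x_k$. Suppose that $\mathbb E\sum_k\|\mathbb E[\Delta_k|\mathcal F_k]\|\le V$ and $\mathbb E\sum_k\|\Delta_k\|^2\le Q$. If $A,B\ge0$ and $\phi(d)\le\min\{Ad,Bd^2\}$ for all $d\ge0$, then*
$$\mathbb E\sum_{k=1}^N\phi(d_k)\le r(2AV+4BQ).$$

*Proof.* Write $x_k-x_{p(k)}=a_k+z_k$, where $a_k=\sum_{p(k)\le i<k}\mathbb E[\Delta_i|\mathcal F_i]$. Since $d_k\le2\max\{\|a_k\|,\|z_k\|\}$, we have $\phi(d_k)\le2A\|a_k\|+4B\|z_k\|^2$. Orthogonality of martingale increments gives $\mathbb E\|z_k\|^2\le\sum_{p(k)\le i<k}\mathbb E\|\Delta_i\|^2$. Intervals $[p(k),k)$ of equal length are disjoint, and at most $r$ lengths occur. Summing over $k$ proves the claim. □

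## 3 An optimal method for equality-constrained optimization

### 3.1 Algorithm framework

For $x\in X$ and $v\in\mathcal T_x$, the second fundamental form of $X$ is the normal vector
$$\mathrm{II}_x(v,v)=-P_xD^2c(x)[v,v],\qquad P_x=\nabla c(x)\big(\nabla c(x)^\top\nabla c(x)\big)^{-1}.$$
It satisfies $\|\mathrm{II}_x(v,v)\|\le L^2\kappa\|v\|^2$. For every $\lambda$,
$$v^\top\Big(\nabla^2f(x)+\sum_i\lambda_i\nabla^2c_i(x)\Big)v=v^\top\nabla^2f(x)v-\langle\nabla c(x)\lambda,\mathrm{II}_x(v,v)\rangle.\tag{5}$$

**Lemma 3** *There are $s_0,C>0$, depending only on $L$, with the following property. For $x\in X$ and $s\in\mathcal T_x$ with $\|s\|\le s_0$, a point $R_x(s)\in X$ determined by $c$ alone satisfies*
$$\|R_x(s)-x-s-\tfrac12\mathrm{II}_x(s,s)\|\le C\|s\|^3,$$
$$f(R_x(s))-f(x)\le\langle\nabla f(x),s\rangle+\tfrac12s^\top\nabla^2f(x)s+\tfrac12\langle\nabla f(x),\mathrm{II}_x(s,s)\rangle+C\|s\|^3.$$

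*Proof.* See Appendix A. □

Lemma 3 shows the difficulty. A randomly signed tangent step still has a normal drift $\frac12\mathrm{II}_x(s,s)$, whose effect on $f$ depends on the gradient. If the gradient error exceeds $\gamma/\kappa$, an estimated direction of negative curvature may increase $f$.

We resolve this by optimizing over the multiplier. Let $\mathcal D_x$ be the set of positive semidefinite matrices of trace one with range in $\mathcal T_x$. Extend $\mathrm{II}_x$ linearly by $\mathrm{II}_x(vv^\top)=\mathrm{II}_x(v,v)$. At $x=x_k$, define
$$\begin{aligned}\zeta_k&=\max_{\nu\perp\mathcal T_x,\ \|\nu\|\le\vartheta}\ \min_{\Sigma\in\mathcal D_x}\ \langle H_k,\Sigma\rangle+\langle g_k-\nu,\mathrm{II}_x(\Sigma)\rangle\\&=\min_{\Sigma\in\mathcal D_x}\ \langle H_k,\Sigma\rangle+\langle g_k,\mathrm{II}_x(\Sigma)\rangle+\vartheta\|\mathrm{II}_x(\Sigma)\|.\end{aligned}\tag{6}$$
The equality is the minimax theorem for a biaffine function on compact convex sets, as used in eigenvalue optimization [9]. The first line searches for a multiplier. The second searches for a step covariance and penalizes its drift.

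**Algorithm 1.** Input: $x_0$, $N$, $\ell$, and a small constant $b>0$ depending only on $L$. For $k=0,\dots,N-1$:

1. Compute $g_k$ and $H_k$ as in Section 2.
2. If $\|\Pi_{x_k}g_k\|>\epsilon/2$, set $s_k=-b\epsilon\,\Pi_{x_k}g_k/\|\Pi_{x_k}g_k\|$ and go to step 5.
3. If $\zeta_k\ge-\gamma/2$, return $x_k$.
4. Let $\Sigma=\sum_i\pi_iv_iv_i^\top$ be a spectral decomposition of a minimizer in the second line of (6). Choose $i$ with probability $\pi_i$, and set $s_k=\pm b\gamma v_i$ with an independent uniform sign.
5. Set $x_{k+1}=R_{x_k}(s_k)$.

### 3.2 Complexity analysis

Let $\mathcal F_k$ contain everything up to and including the computation of $g_k$ and $H_k$. In the next two proofs we omit the argument $x_k$.

**Lemma 4** *If (4) holds at $k$ and the algorithm returns $x_k$, then $x_k$ is an $(\epsilon,\gamma,\mu)$-SSP.*

*Proof.* Let $\nu$ attain the maximum in (6), and define $\hat\lambda$ by $\nabla c\,\hat\lambda=\nu-(I-\Pi)g_k$. Since $\nabla c\,\lambda(x_k)=-(I-\Pi)\nabla f$,
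$$\|\nabla c(\hat\lambda-\lambda(x_k))\|\le3\vartheta/2\le\eta.$$
Also $\|\Pi\nabla f\|\le\epsilon/2+\vartheta/2$. Hence both $\hat\lambda$ and $\lambda(x_k)$ have residual at most $\epsilon/2+2\vartheta\le\epsilon$. By (4), (5) and $\zeta_k\ge-\gamma/2$, the tangent curvature for $\hat\lambda$ is at least $-3\gamma/4$.

If $\eta\le\mu$, then $\hat\lambda$ satisfies Definition 1. Otherwise (2) gives $\eta\kappa\le\gamma$. Replacing $\hat\lambda$ by $\lambda(x_k)$ then changes the curvature by at most $\frac32\vartheta L^2\kappa\le\gamma/4$, so $\lambda(x_k)$ satisfies Definition 1. □

**Lemma 5** *If (4) holds at $k$ and the algorithm takes a step $\Delta_k=x_{k+1}-x_k$, then*
$$\gamma^3+\eta\,\|\mathbb E[\Delta_k|\mathcal F_k]\|+\gamma\,\mathbb E[\|\Delta_k\|^2|\mathcal F_k]\le C\,\mathbb E[f(x_k)-f(x_{k+1})|\mathcal F_k].$$

*Proof.* For small $b$, Lemma 3 applies and $\|\Delta_k\|\le2\|s_k\|$.

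**Case 1: gradient step.** By (4), $\langle\nabla f,s_k\rangle\le-b\epsilon^2/4$. The decrease is therefore at least $b\epsilon^2/4-Cb^2\epsilon^2\ge b\epsilon^2/8$. The left side is $O(\epsilon^2)$ by (2).

**Case 2: curvature step.** Put $w=\mathrm{II}(\Sigma)$. From $\zeta_k<-\gamma/2$ and (4),
$$\langle\nabla^2f,\Sigma\rangle+\langle\nabla f,w\rangle\le-\gamma/4-\vartheta\|w\|/2.$$
The step $s_k$ has conditional mean zero and covariance $b^2\gamma^2\Sigma$. By Lemma 3, the expected decrease is at least
$$\tfrac12b^2\gamma^2\big(\gamma/4+\vartheta\|w\|/2\big)-Cb^3\gamma^3\ge b^2\gamma^2\big(\gamma/16+\vartheta\|w\|/4\big)$$
for small $b$. The same lemma gives $\|\mathbb E[\Delta_k|\mathcal F_k]\|\le\frac12b^2\gamma^2\|w\|+Cb^3\gamma^3$. Since $\eta=8L^2\vartheta\le1$ and $\|\Delta_k\|\le2b\gamma$, the claim follows. □

The penalty in (6) thus serves two purposes. It allows a gradient error of order $\eta$, and it limits the expected total drift to $O(1/\eta)$.

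**Theorem 1** *Suppose that Assumptions 1–3 and (2) hold, and let $K\ge1$. Run Algorithm 1 with*
$$N=\lceil C\gamma^{-3}\rceil,\qquad\ell=\max\{1,(\eta K)^{-1},(\gamma K)^{-1/2}\},$$
*where $C$ is sufficiently large. With probability at least $0.9$, it returns a feasible $(\epsilon,\gamma,\mu)$-SSP within the budgets*
$$N_g=\tilde O(K\eta^{-2}),\qquad N_h=\tilde O\big(\gamma^{-3}+\eta^{-10/3}K^{-1/3}\big).$$

*Proof.* **Part I: stationarity.** Let $S$ be the first $k$ at which (4) fails, the algorithm returns, or $k=N$. Summing Lemma 5 over $k<S$ and using Assumption 1 gives $\mathbb ES\le C\gamma^{-3}$. It also shows that the stopped sequence $(x_{\min\{k,S\}})$ satisfies the hypotheses of Lemma 2 with
$$V=C/\eta,\qquad Q=C/\gamma.$$
Choose $N$ so that $\Pr(S=N)\le0.02$. By Lemmas 1 and 4, the algorithm returns an $(\epsilon,\gamma,\mu)$-SSP at time $S$ with probability at least $0.96$.

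**Part II: sample complexity.** Apply Lemma 2 to the three functions
$$\mathbf 1\{d>\ell\},\qquad\min\{1,d^2\},\qquad\min\{d^2,d^{4/3}\}\mathbf 1\{d\le\ell\},$$
with $(A,B)=(\ell^{-1},\ell^{-2})$, $(1,1)$ and $(\ell^{1/3},1)$, respectively. By Lemma 1, the expected number of gradients through time $S$ is
$$\tilde O\Big(\eta^{-2}\Big(1+\frac1{\eta\ell}+\frac1{\gamma\ell^2}\Big)\Big)=\tilde O(K\eta^{-2}).$$
The expected number of Hessians is
$$\tilde O\big(\gamma^{-3}+\gamma^{-2}(\eta^{-1}+\gamma^{-1})+\eta^{-2}(\ell^{1/3}\eta^{-1}+\gamma^{-1})\big)=\tilde O(\gamma^{-3}+\eta^{-3}\ell^{1/3}).$$
If $\ell=1$, the last term is at most $\gamma^{-3}$. If $\ell=(\eta K)^{-1}$, it equals $\eta^{-10/3}K^{-1/3}$. If $\ell=(\gamma K)^{-1/2}$, then $\eta^{-1}\ell^{1/3}\le K\ell^2=\gamma^{-1}$, and the term is again at most $\gamma^{-3}$.

Abort the algorithm before either count exceeds $50$ times its bound. By Markov's inequality, the success probability decreases by at most $0.04$. □

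## 4 Lower bounds

In this section, $L$ is at least a sufficiently large absolute constant. An algorithm *solves* a class of instances if it outputs a point of the required kind with probability at least $2/3$ on each instance. It need not output a multiplier.

### 4.1 Constraints convert gradients into curvature

We begin with an example in the plane.

**Proposition 1** *Let $\kappa=1$, $\epsilon\le1/4$ and $\eta\le1/100$. Finding an $(\epsilon,\gamma,\mu)$-SSP requires $N_g=\Omega(\eta^{-2})$, even if $X$ is the unit circle and exact Hessians are free.*

*Proof.* Fix a smooth $\varphi:\mathbb R^2\to\mathbb R$ with $\varphi(y)=\|y\|$ for $\|y\|\ge1/2$ and $\varphi\le1/2$ elsewhere. Take $c=\varphi-1$. Let $f_0$ equal $2\eta x_2^2$ for $\|x\|\le2$ and $\|x\|$ for $\|x\|\ge3$, with derivatives of orders one to three bounded by $C$. Set $F(x,\xi)=f_0(x)+\xi x_1$, where $\xi\in\{\pm1/2\}$ has mean $10\theta\eta$ and $\theta\in\{\pm1\}$ is unknown.

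An SSP has the form $x=\rho(\cos\phi,\sin\phi)$ with $\rho\in[3/4,5/4]$. For any admissible multiplier, its tangent curvature is at most
$$8\eta\cos^2\phi-4\eta-10\theta\eta\cos\phi/\rho+\mu/\rho.$$
Here $\eta=\max\{\mu,\gamma\}$. If $\theta\cos\phi\ge0$, the expression is at most $-4\eta+4\eta/3<-\gamma$. Every SSP therefore determines $\theta$.

Hessians do not depend on $\xi$, and each gradient reveals at most one new $\xi$. The two laws of $\xi$ have relative entropy $O(\eta^2)$, so Pinsker's inequality gives the claim. □

The next theorem extends this mechanism to arbitrary objectives. It does not depend on the oracle model.

**Theorem 2** *For every $k\ge1$ and $\kappa\in(0,1]$, there are $3k$ constraints on $(p,y)\in\mathbb R^k\times\mathbb R^{6k}$ that satisfy Assumption 3 and have the following properties. Every $p$ extends to a feasible point. If $h(p,x)$ is twice continuously differentiable and $\epsilon\le1/4$, then every $(\epsilon,\gamma,\mu)$-SSP of $f(p,y,x)=h(p,x)$ under these constraints satisfies*
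$$\|\nabla_ph\|_\infty\le22\max\{\mu,\gamma/\kappa\},\qquad\|\nabla_xh\|\le\epsilon,\qquad\nabla^2_{xx}h\succeq-\gamma I.$$

*Proof.* Attach to each $p_i$ three circles whose radii oscillate out of phase. For $j=1,2,3$, let $y_{ij}\in\mathbb R^2$ and
$$c_{ij}=\kappa^{-1}\big(\varphi(\kappa y_{ij})-2-\sin(\kappa p_i+2\pi j/3)\big).$$
Different $i$ involve disjoint variables. Hence the first three derivatives of $c$ have norms $O(1)$, $O(\kappa)$ and $O(\kappa^2)$, uniformly in $k$.

If $\|c\|\le1/4$, then $\kappa\|y_{ij}\|\in[3/4,13/4]$. The $y_{ij}$-component of $\nabla c\,\lambda$ is then $\lambda_{ij}y_{ij}/\|y_{ij}\|$, so $\sigma_{\min}(\nabla c)\ge1$.

Consider an SSP with multiplier $\lambda$. Fix $i$, and put $g=\partial h/\partial p_i$ and $e_j=\cos(\kappa p_i+2\pi j/3)$. The least-squares multiplier of block $i$ minimizes $(g-\langle\bar\lambda,e\rangle)^2+\|\bar\lambda\|^2$ over $\bar\lambda\in\mathbb R^3$. Since $\|e\|^2=3/2$, it equals $\frac25ge$. Definition 1 thus gives $\lambda_{ij}\le\frac25ge_j+\mu$.

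The unit vector that rotates $y_{ij}$ and fixes all other variables is tangent. The Lagrangian has curvature $\lambda_{ij}/\|y_{ij}\|$ along it, so $\lambda_{ij}\ge-13\gamma/(4\kappa)$. Finally, $\max_je_j\ge1/2$ and $\min_je_j\le-1/2$, so some $j$ has $ge_j\le-|g|/2$. Combining these inequalities yields
$$|g|\le5\mu+\tfrac{65}4\gamma/\kappa.$$
The other two conclusions hold because $c$ does not depend on $x$. □

### 4.2 A hard instance

Call $(p,x)$ an *$\alpha$-solution* of $h$ if
$$\|\nabla_ph\|_\infty\le\alpha,\qquad\|\nabla_xh\|\le1/4,\qquad\nabla^2_{xx}h\succeq-\alpha I.\tag{7}$$
We construct a function for which $\alpha$-solutions are hard to find although $p$ has only logarithmically many coordinates. Theorem 2 will then add only logarithmically many constraints.

In the construction, $p=(t,\tau)\in\mathbb R\times\mathbb R^D$ must visit $T$ stations $s_j=20(j-1)$ in order. At station $j$, the gradient in $\tau$ encodes a hidden vector $\theta_j\in\{\pm1\}^D$. Placing $\tau$ near $s_j\mathbf 1+\theta_j$ creates negative curvature in a register $z_j$. Moving that register tilts the function toward the next station.

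Fix the following $C^3$ functions on $\mathbb R$, each with bounded derivatives of orders one to three.

* $V(z)=(|z|-1)_+^4$ on $[-2,2]$, and $1\le V\le2$ elsewhere.
* $\Lambda(z)=-z^2$ on $[-2,2]$, and $-5\le\Lambda\le0$ everywhere.
* $w\ge0$, with $w(u)=u^2/2$ on $[-2,2]$ and $2\le|w'|\le3$ elsewhere.
* $\psi$ is odd and supported in $[-8,8]$, with $|\psi'|\le1$ and $\psi(u)=u$ on $[-3,3]$.
* $\chi$ takes values in $[0,1]$, equals one on $[-\frac12,\frac12]$, and is supported in $[-\frac34,\frac34]$.
* $S$ is nondecreasing, with $S=0$ on $(-\infty,-\frac18]$ and $S=1$ on $[\frac18,\infty)$.

Set $\delta=1/(80\|\chi'\|_\infty)<1/4$ and $I(u)=\int_{-\infty}^uS$. Define
$$\sigma_j(t)=I(t-s_j)-I(t-s_{j+1})\in[0,20],\qquad\Gamma_j(\tau)=\prod_{i=1}^D\chi(\tau_i-s_j-\theta_{ji}).$$
Different pairs $(j,\theta_j)$ give functions $\Gamma_j$ with disjoint supports. With the conventions $V(z_0)=1$ and $V(z_{T+1})=0$, let
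$$\begin{aligned}\Psi(t,\tau,z)={}&\sum_{i=1}^Dw(\tau_i-t)-\sum_{j=1}^T\sum_{i=1}^D\theta_{ji}\psi(\tau_i-s_j)+8D\Big(2I(t)-t-2\sum_{j=1}^TV(z_j)\sigma_j(t)\Big)\\&-\sum_{j=1}^TV(z_j)+\sum_{j=1}^T\big(\delta V(z_{j-1})\Gamma_j(\tau)+V(z_{j+1})\big)\Lambda(z_j).\end{aligned}$$

**Lemma 6** *(i) We have $\Psi(0)-\inf\Psi\le CDT$, $\|\nabla_p\Psi\|\le CD$ and $\|\nabla_z\Psi\|\le CD\sqrt T$. The second and third derivatives of $\Psi$ have norm at most $CD^2$.*

*(ii) If $\|\nabla_p\Psi\|_\infty\le1/8$ and $\partial^2_{z_j}\Psi\ge-\delta$ for all $j$, then $|z_j|>2$ for all $j$.*

*Proof.* (i) The functions $w$ and $2I(t)-t$ are bounded below, and the remaining terms total $O(DT)$ in absolute value. At any point, at most one $\Gamma_j$, two $\sigma_j'$, and one $\psi(\tau_i-s_j)$ for each $i$ are locally nonzero. The first three derivatives of $\Gamma_j$ have entries $O(1)$, and hence norms $O(D^{3/2})$. Derivatives in $z$ alone have entries $O(D)$ and couple only adjacent indices. The bounds follow.

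(ii) Call $j$ *on* if $|z_j|>2$ and *off* otherwise. The total coefficient of $V(z_j)$ in $\Psi$ is at most $-1$, and $V''\ge0$ on $[-2,2]$. Thus every off index satisfies
$$-\delta\le\partial_{z_j}^2\Psi\le-V''(z_j)-2\delta V(z_{j-1})\Gamma_j(\tau)-2V(z_{j+1}).\tag{8}$$
On $[-2,2]$, $V\ge1/4$ implies $V''\ge6$. Hence an off index has $V(z_j)<1/4$. By (8), it also cannot be followed by an on index.

Suppose that some index is off, and let $j$ be the first. Then $V(z_i)\ge1$ for $i<j$ and $V(z_i)<1/4$ for $i\ge j$. The $t$-derivative of the bracket multiplying $8D$ is
$$-(1-S(t))+\sum_{i=1}^T(1-2V(z_i))\sigma_i'(t)+S(t-s_{T+1}).$$
The weights $1-S(t)$, $\sigma_i'(t)$ and $S(t-s_{T+1})$ are nonnegative and sum to one. The derivative is therefore at most $-1$ for $t\le s_j-\frac18$, and at least $\frac12$ for $t\ge s_j+\frac18$. Since $|\sum_iw'(\tau_i-t)|\le3D$, the bound $|\partial_t\Psi|\le1/8$ forces $|t-s_j|<1/8$.

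The terms containing $\Gamma$ contribute at most $10\delta\|\chi'\|_\infty=1/8$ to $|\partial_{\tau_i}\Psi|$. So $|w'(\tau_i-t)|\le5/4$, which gives $|\tau_i-t|\le5/4$ and $\psi'(\tau_i-s_j)=1$. Using the bound on $\partial_{\tau_i}\Psi$ again yields $|\tau_i-t-\theta_{ji}|\le1/4$ for every $i$. Hence $\Gamma_j(\tau)=1$, and (8) gives $-\delta\le-2\delta$, a contradiction. □

For small $\alpha>0$, set
$$a=2\alpha/\delta,\qquad D=\lceil40\log(1/\alpha)\rceil,\qquad R=1/\alpha,\qquad N=\lceil2\alpha^{-4}\rceil.$$
Given $1\le\ell\le1/(aD)$, let $T=\lfloor1/(a\ell D)\rfloor$. The variable $x$ consists of $T$ blocks, each of dimension $d=\lceil1000T(N+1)R^2\rceil$. Let $u_j$ be a unit vector in block $j$, and put $\varrho(x)=x\chi(\|x\|/(4R))$. Then $\varrho(x)=x$ for $\|x\|\le2R$, $\|\varrho\|\le3R$, and the first three derivatives of $\varrho$ are bounded by $C$. Define
$$h(p,x)=a\ell\,\Psi(p/\ell,z(x))+\sqrt{R^2+\|x\|^2},\qquad z_j(x)=\langle u_j,\varrho(x)\rangle/\sqrt\ell.\tag{9}$$
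From now on, $(t,\tau)$ denotes $p/\ell$.

By Lemma 6(i), $h(0)-\inf h\le C$. The first term of (9) has gradient $O(\sqrt{aD})$, and its second and third derivatives are $O(aD^2+\sqrt{aD})$. These bounds tend to zero with $\alpha$. The second term has gradient norm at least $1/\sqrt2$ for $\|x\|\ge R$, so an $\alpha$-solution has $\|x\|<R$. In that region,
$$\nabla_ph=a\nabla_p\Psi,\qquad u_j^\top\nabla^2_{xx}h\,u_j\le a\,\partial^2_{z_j}\Psi+\alpha.$$
Lemma 6(ii) now shows that
$$\text{every $\alpha$-solution has }|z_j(x)|>2\text{ for all }j.\tag{10}$$

Next we define the noise. Put $q=\lceil\ell^{4/3}\rceil$ and $M=\sqrt q/(aD)$. Take a smooth partition of unity $b_1,\dots,b_q$ on $[3,8]$ with $|b_k'|\le Cq$. Choose its supports to be ordered intervals of length at most $C/q$, with each point in at most two of them. Define $\psi_k$ by
$$\psi_k(0)=0,\qquad\psi_k'(u)=-\int_{|u|}^\infty\psi''(v)b_k(v)\,dv.$$
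Then $\sum_k\psi_k=\psi$, $|\psi_k'|\le C/q$, and $\psi_k'$ vanishes outside $[-8,8]$. Also $\psi_k''(u)=\psi''(u)b_k(|u|)$, so at most two of the $\psi_k''$ are nonzero at any point. For an array $\xi=(\xi_{jik})$, let
$$F(p,x,\xi)=h(p,x)-a\ell M\sum_{j,i,k}\xi_{jik}\psi_k(\tau_i-s_j).\tag{11}$$

**Lemma 7** *For small $\alpha$, there is a law of $\xi$ under which (11) satisfies Assumption 2. It is independent of all $\theta_j$ and $u_j$, and is within total variation distance $1/(100N)$ of the standard Gaussian law.*

*Proof.* See Appendix B. □

Each sign $\theta_{ji}$ is now spread over $q$ noisy coefficients. A gradient may involve all of them, whereas a Hessian involves at most two.

**Lemma 8** *Let $\alpha$ be small and $1\le\ell\le1/(aD)$. Suppose that an algorithm with $N_g+N_h\le N$ finds an $\alpha$-solution of every instance (11) with probability at least $2/3$. Then*
$$N_g+2\ell^{-4/3}N_h\ge\frac1{400a^3D^4\ell}.$$

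*Proof.* Draw all $\theta_j$ and $u_j$ independently and uniformly. Regard the output as one additional, unanswered query. At most $N$ samples are used, so by Lemma 7 we may replace them by Gaussian arrays at a cost of $0.01$ in probability.

**Part I: every station must be visited.** Let $e_j$ be the time of the first query with $|z_j|>1$. Let $o_j$ be the time of the first query satisfying one of these conditions:

* (forward) $\tau\in\operatorname{supp}\Gamma_j$, and either $j=1$ or $|z_{j-1}|>1$;
* (backward) $j<T$ and $|z_{j+1}|>1$.

Condition on all randomness except $u_j$, and compare the run with the one in which $u_j$ is replaced by zero. Before time $\min\{e_j,o_j\}$, each term of $\Psi$ involving $z_j$ has a factor that vanishes together with its first two derivatives. The two runs therefore make the same queries up to and including that time.

The second run is independent of $u_j$. By Chebyshev's inequality, each of its queries has $|\langle u_j,\varrho(x)\rangle|>1$ with probability at most $9R^2/d$. A union bound shows that, with probability at least $0.99$, every $j$ with $e_j<\infty$ has $o_j<e_j$.

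Suppose that this event holds and the algorithm succeeds. By (10), all $e_j$ are finite. The query at time $o_T$ satisfies the forward condition, so $e_{T-1}\le o_T<e_T$. Then $o_{T-1}<e_{T-1}<e_T$, which excludes the backward condition at time $o_{T-1}$. By downward induction, $e_1<\dots<e_T$, and every set $\operatorname{supp}\Gamma_j$ is queried.

**Part II: most visits require many coefficients.** Apart from $\Gamma_j$, a sample depends on $\theta_j$ only through the coefficients $\theta_{ji}+M\xi_{jik}$. Reveal to the algorithm all coefficients that enter each answer. A gradient query reveals at most $Dq$ of them, and a Hessian query at most $2D$.

Let $E_j$ be the event that $\operatorname{supp}\Gamma_j$ is queried, and that at most $M^2/100$ distinct coefficients of station $j$, counted over all samples, were revealed before the first such query. Condition on everything except $\theta_j$ and the coefficients of station $j$. Consider the run with $\Gamma_j$ replaced by zero, stopped before any answer that would exceed this number of coefficients. On $E_j$, this run also makes a query in $\operatorname{supp}\Gamma_j$.

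Now replace the law $\mathcal N(\theta_{ji},M^2)$ of these coefficients by $\mathcal N(0,M^2)$. Each newly revealed coefficient contributes $1/(2M^2)$ to the relative entropy, and repeated ones contribute nothing. By the chain rule and Pinsker's inequality, the joint law of $\theta_j$ and the stopped run changes by at most $1/20$ in total variation.

Under the new law, the run is independent of $\theta_j$. Each query lies in $\operatorname{supp}\Gamma_j$ for at most one value of $\theta_j$. Hence
$$\Pr(E_j)\le1/20+(N+1)2^{-D}\le0.06.$$
By Markov's inequality, at least $T/2$ of the events $E_j$ occur with probability at most $0.12$. Since $2/3>0.01+0.01+0.12$, some run queries every $\operatorname{supp}\Gamma_j$ while fewer than $T/2$ of the $E_j$ occur. Counting the coefficients revealed in that run gives
$$D(qN_g+2N_h)\ge\frac{TM^2}{200}=\frac{Tq}{200a^2D^2}.$$
The claim follows from $T\ge1/(2a\ell D)$ and $q\ge\ell^{4/3}$. □

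### 4.3 Complexity analysis

We also need the known bound for exact derivatives [5, Theorem 4.2]; see [1] for zero-respecting algorithms. We include a short proof.

**Lemma 9** *For $\epsilon\le1/4$ and small $\gamma$, solving all unconstrained noiseless instances of dimension at most $\gamma^{-C}$ requires $N_g+N_h\ge\lfloor\gamma^{-3}\rfloor-1$.*

*Proof.* Take $T=\lfloor\gamma^{-3}\rfloor$, $R=2/\gamma$, and blocks of dimension $\lceil1000T^2R^2/\gamma^2\rceil$. With $z_j=\langle u_j,\varrho(x)\rangle/\gamma$, let
$$f(x)=\gamma^3\sum_{j=1}^TV(z_{j-1})\Lambda(z_j)+\sqrt{R^2+\|x\|^2}.$$
Its initial gap and first three derivatives are $O(1)$, and the first term has gradient $O(\sqrt\gamma)$. An SSP therefore has $\|x\|<R$. If $j$ were the first index with $|z_j|\le2$, the curvature along $u_j$ would be at most $-2\gamma+\gamma/2$. Hence an SSP has $|z_j|>2$ for all $j$.

Suppose that there are fewer than $T$ queries, including the output. Repeat the comparison in Part I of Lemma 8, with $o_j=e_{j-1}$ for $j\ge2$. Outside an event of probability $0.01$, success requires $e_1<\dots<e_T<\infty$, which is impossible. □

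**Theorem 3** *There are absolute constants $L_0,\epsilon_0,c_0,C>0$ with the following property. Let $L\ge L_0$, $0<\gamma\le\epsilon\le\epsilon_0$, $\mu\in[0,\epsilon]$ and $\kappa\in[0,1]$. Suppose that a randomized algorithm with budgets $(N_g,N_h)$ finds an $(\epsilon,\gamma,\mu)$-SSP with probability at least $2/3$ on every instance satisfying Assumptions 1–3 with $n\le\gamma^{-C}$ and $m\le C\log(1/\eta)$. Then:*

*(i) $N_g\ge c_0\eta^{-2}$, regardless of $N_h$.*

*(ii) If $N_g\le c_0\gamma^{-3}$, then*
$$N_h\ge c_0\Big(\gamma^{-3}+\frac{\eta^{-4}N_g^{-1/3}}{\log^6(1/\eta)}\Big).$$

*If $\eta=\epsilon$, both conclusions hold even for algorithms that solve only the unconstrained instances.*

*Proof.* Set $\alpha=22\eta$. The algorithm yields a method for finding $\alpha$-solutions with the same budgets. If $\eta=\epsilon$, apply it to $h$ without constraints. Otherwise $\eta=\max\{\mu,\gamma/\kappa\}$, and we add the constraints of Theorem 2. They do not depend on $h$, so they reveal nothing about it.

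(i) Take $F(p,\xi)=\sqrt{1+p^2}+\xi p$ on $\mathbb R$, where $\xi\in\{\pm1\}$ has mean $2\theta\alpha$ and $\theta\in\{\pm1\}$. The derivatives of the two objectives differ by $4\alpha$, so an $\alpha$-solution determines $\theta$. As in Proposition 1, this requires $\Omega(\alpha^{-2})$ gradients.

(ii) Lemma 9 gives $N_h=\Omega(\gamma^{-3})$. For the second term, put $G=\max\{N_g,a^{-2}\}$, which is $O(N_g)$ by (i), and
$$\ell=\frac1{800a^3D^4G}\le\frac1{aD}.$$
If $\ell<1$, then $\eta^{-4}N_g^{-1/3}=O(\eta^{-3}D^{4/3})$, and the claim follows from $\eta\ge\gamma$. If $N_h>\alpha^{-4}$, the claim is immediate. In the remaining case, $N_g+N_h\le N$ and Lemma 8 gives $N_g+2\ell^{-4/3}N_h\ge2G$. Therefore
$$N_h\ge\tfrac12G\ell^{4/3}=\Omega\big(\eta^{-4}N_g^{-1/3}D^{-16/3}\big).$$
The instances used have polynomial dimension and at most $3(D+1)$ constraints. □

Taking $K=\tilde\Theta(N_g\eta^2)$ in Theorem 1 matches Theorem 3. For gradient budgets between $\tilde\Theta(\eta^{-2})$ and $c_0\gamma^{-3}$, the optimal Hessian budget is thus
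$$N_h=\tilde\Theta\big(\gamma^{-3}+\eta^{-4}N_g^{-1/3}\big).\tag{12}$$
The unconstrained problem obeys (12) with $\eta=\epsilon$.

**Corollary 1** *In the setting of Theorem 3, the optimal gradient budget subject to $N_h=\tilde O(\gamma^{-3})$ is $\tilde\Theta(\eta^{-2}+\eta^{-12}\gamma^9)$. In particular:*

*(i) For $\mu=\epsilon$, it is $\tilde\Theta(\epsilon^{-2}+\epsilon^{-12}\gamma^9)$, with or without constraints. This equals $\tilde\Theta(\epsilon^{-2})$ when $\gamma\le\epsilon^{10/9}$.*

*(ii) For $\mu=0$ and $\kappa=1$, it is $\tilde\Theta(\gamma^{-3})$.*

*Proof.* For the upper bound, take $K=\max\{1,\eta^{-10}\gamma^9\}$ in Theorem 1. Theorem 3(i) gives the lower bound $\eta^{-2}$. If $N_g\le c_0\gamma^{-3}$, Theorem 3(ii) gives $N_g=\tilde\Omega(\eta^{-12}\gamma^9)$. Otherwise this follows from $\gamma^{-3}\ge\eta^{-12}\gamma^9$. □

With a fixed noise level, the optimal total $N_g+N_h$ is $\tilde\Theta(\gamma^{-3})$ in all these cases, so it conceals the separation. The separation becomes visible in the total when gradients are noisier.

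**Corollary 2** *Replace the gradient noise bound in Assumption 2 by $\|\nabla F-\nabla f\|\le\sigma$, where $\sigma\ge1$, and let $\gamma\le\epsilon\le1/100$. Without constraints, or with $\mu=\epsilon$, a total of $\tilde O(\sigma^2\epsilon^{-2}+\epsilon^{-4}+\gamma^{-3})$ queries suffices. On the unit circle with $\mu=0$, $\Omega(\sigma^2\gamma^{-2})$ queries are necessary.*

*Proof.* For the lower bound, use $\xi\in\{\pm\sigma/2\}$ in Proposition 1. The relative entropy per sample becomes $O(\gamma^2/\sigma^2)$.

For the upper bound, we have $\eta=\epsilon$. Take $K=1$ and enlarge each gradient batch by the factor $\lceil\sigma^2\rceil$. In (3), use $q=1$ and $\lceil\beta_gd_k^2\rceil$ copies. Each copy has norm at most $Ld_k$, so (4) still holds. Apply Lemma 2 to $\phi(d)=d^2\mathbf 1\{d\le\ell\}$ with $(A,B)=(\ell,1)$. The expected quadrature cost is $\tilde O(\gamma^{-3}+\epsilon^{-2}(\ell/\epsilon+1/\gamma))$, and $\ell/\epsilon\le\ell^2\le\epsilon^{-2}+\gamma^{-1}$. The rest of the proof of Theorem 1 is unchanged. □

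## 5 Conclusion

For $\gamma\le\epsilon$ and gradient budgets up to $c_0\gamma^{-3}$, regular equality constraints affect the sample complexity by replacing $\epsilon$ with $\eta=\min\{\epsilon,\max\{\mu,\gamma/\kappa\}\}$ in (12). Under the stationarity definition of [11], the constrained and unconstrained complexities therefore agree in both budgets, up to logarithms. The coupling between gradient noise and curvature observed in [11] is a real obstruction for the least-squares multiplier, and optimizing over admissible multipliers removes it.

Our lower bound on gradients needs at most three constraints, but the full tradeoff uses logarithmically many. We do not know whether a fixed number suffices. We also do not determine the Hessian budget when $N_g\gg\gamma^{-3}$, and we do not optimize the computational cost of solving (6).

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. In *COLT*, pages 242–299, 2020.

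[2] R. Bollapragada and Y. Kumar. Stochastic augmented Lagrangian framework with second-order convergence guarantees for nonconvex expectation-constrained optimization. *arXiv:2609.27329*, 2026.

[3] N. Boumal, P.-A. Absil, and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.*, 39(1):1–33, 2019.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

[5] Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching complexity for second-order stationary point with sample reuse. *arXiv:2610.16832*, 2026.

[6] F. Goyens, A. Eftekhari, and N. Boumal. Computing second-order points under equality constraints: Revisiting Fletcher's augmented Lagrangian. *J. Optim. Theory Appl.*, 201(3):1198–1228, 2024.

[7] S. Haber. A modified Monte-Carlo quadrature. *Math. Comp.*, 20:361–368, 1966.

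[8] C. He, Z. Lu, and T. K. Pong. A Newton-CG based augmented Lagrangian method for finding a second-order stationary point of nonconvex equality constrained optimization with complexity guarantees. *arXiv:2301.03139*, 2023.

[9] M. L. Overton. Large-scale optimization of eigenvalues. *SIAM J. Optim.*, 2(1):88–120, 1992.

[10] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22(4):1679–1706, 1994.

[11] Q. Shi, S. Zuo, Y. Liu, and X. Wang. Curvature-oriented variance reduction methods for nonconvex stochastic optimization. Preprint, February 2026.

[12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4):389–434, 2012.

[13] X. Wang. Complexity analysis of inexact cubic-regularized primal-dual methods for finding second-order stationary points. *Math. Comp.*, 94:2961–3008, 2025.

[14] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. *arXiv:2610.22208*, 2026.

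[15] Y. Xie and S. J. Wright. Complexity of proximal augmented Lagrangian for nonconvex optimization with nonlinear equality constraints. *J. Sci. Comput.*, 86, 2021.

## A Proof of Lemma 3

If $m=0$, take $R_x(s)=x+s$. Otherwise put $y=x+s+\frac12\mathrm{II}_x(s,s)$. We have $\nabla c(x)^\top s=0$ and $\nabla c(x)^\top\mathrm{II}_x(s,s)=-D^2c(x)[s,s]$. Taylor's theorem therefore gives $\|c(y)\|\le C\|s\|^3$.

Consider $\Phi(u)=u-c(y+P_xu)$ on the ball $\|u\|\le2\|c(y)\|$ in $\mathbb R^m$. Its derivative is
$$\big(\nabla c(x)-\nabla c(y+P_xu)\big)^\top P_x.$$
Since $\|P_x\|\le L$, this has norm at most $1/2$ when $s_0$ is small. As $\|\Phi(0)\|=\|c(y)\|$, the map $\Phi$ is a contraction of the ball into itself.

Let $u$ be its fixed point and set $R_x(s)=y+P_xu$. This point is feasible and satisfies the first estimate. The second estimate follows by substituting the first into the second-order Taylor expansion of $f$, using $\|\nabla f\|\le L$, $\|\nabla^2f\|\le L$, and the Lipschitz continuity of $\nabla^2f$. □

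## B Proof of Lemma 7

Draw a standard Gaussian array. Each tail sum $\sum_{k\ge k_0}\xi_{jik}\psi_k'(0)$ has variance at most $C/q$. Keep the array if all its entries have magnitude at most $\sqrt D$ and all tail sums have magnitude at most $\sqrt{CD/q}$. Otherwise replace it by zero.

The replacement has probability at most $4TDq\,e^{-D/2}$. Since $T\le1/\alpha$, $q\le2\alpha^{-4/3}$ and $e^{-D/2}\le\alpha^{20}$, this is below $1/(100N)$ for small $\alpha$. The resulting law is bounded and symmetric, so (11) and its derivatives are unbiased.

The noise in (11) is a sum of functions of single coordinates. For each coordinate, at most one station contributes to its derivatives. For any $u$, the sum $\sum_k\xi_{jik}\psi_k'(u)$ consists of a tail sum and at most two further terms, each of size at most $C\sqrt D/q$. Every coordinate of the gradient noise is therefore at most
$$CaM\sqrt{D/q}=C/\sqrt D,$$
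so the gradient noise has norm at most $C$.

The second and third derivatives of the noise are diagonal, and each entry involves at most two indices $k$. Since $q\le2\ell^{4/3}$ and $\ell\ge1$, their norms are at most
$$\frac{CaM\sqrt D}{\ell}=\frac{C\sqrt q}{\ell\sqrt D}\le C\qquad\text{and}\qquad\frac{CaMq\sqrt D}{\ell^2}=\frac{Cq^{3/2}}{\ell^2\sqrt D}\le C.$$
Together with the bounds on $h$ stated after (9), this proves Assumption 2. □
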